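\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Methods Need No Hard Margin\\ To Generalize On Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unregularized gradient methods, run for $T$ iterations on $m$ examples that are separable with margin $\gamma$, are known to have test error $\tilde{\Ocal}(1/\gamma^2T+1/\gamma^2m)$. This bound is governed by the worst example, and is vacuous once $\gamma\le m^{-1/2}$. We replace it by a bound that depends on the whole distribution of margins, in which the smallest margin enters the sample-size term linearly rather than quadratically. The bound holds for gradient flow, gradient descent and stochastic gradient descent, with high probability and for all $T$ simultaneously. For gradient descent, we prove it tight up to logarithmic factors for every distribution of margins and every $T$. We also determine how much separation is needed. If the probability of a margin below $r$ is $\Ocal(r)$, then in any separable Hilbert space the expected test error tends to zero as $m,T\to\infty$, however fast $T$ grows. Under any weaker bound on this probability, the test error can approach $90\%$.
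\end{abstract}

\section{Introduction}

Gradient methods often generalize well without regularization or early stopping. The standard setting for studying this is linear classification of separable data with the logistic or exponential loss, where the iterates converge in direction to the max-margin predictor \cite{soudry,ji,nacson}. Shamir \cite{shamir} showed that good generalization begins long before this slow convergence takes effect. If the distribution is separable with margin $\gamma$, then after any number $T$ of iterations on $m$ examples, the test error is
\begin{equation}\label{eq:old}
\tilde{\Ocal}\left(\frac{1}{\gamma^2T}+\frac{1}{\gamma^2m}\right).
\end{equation}
Schliserman and Koren \cite{sk22,sk23,sk25} extended bounds of this form to other losses and to multiclass problems, with matching lower bounds for the surrogate risk. For the max-margin predictor itself, the second term holds without logarithmic factors \cite{hk}.

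However, many separable distributions have no margin, because the decision boundary passes through the support. Suppose that an example has margin below $r$ with probability about $r^\kappa$. The smallest margin in the sample is then about $m^{-1/\kappa}$, and the second term of \eqref{eq:old} becomes $m^{2/\kappa-1}$. This is vacuous for all $\kappa\le2$, including the natural case $\kappa=1$, where the margin has a bounded density. Do a few examples near the boundary really cause overfitting?

In this paper, we show that such examples are much less harmful than \eqref{eq:old} suggests, and we determine their effect up to logarithmic factors. Suppose that some unit vector has margin at least $\gamma$ on all training points, and at least $s$ on all but a fraction $p$ of them. A special case of our main bound is that for all $T$, the test error is
\begin{equation}\label{eq:new}
\tilde{\Ocal}\left(\frac{1}{\gamma^2T}+p+\frac{1}{\gamma s m}\right).
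\end{equation}
Taking $s=\gamma$ and $p=0$ recovers \eqref{eq:old}. If $\sqrt m$ points have margin $m^{-1/2}$ and the others have constant margin, then \eqref{eq:old} is vacuous, whereas \eqref{eq:new} is $\tilde{\Ocal}(m^{-1/2})$ for all $T\ge m^{3/2}$. The hidden factors do not depend on $T$, and the bound holds with high probability for stochastic gradient descent (SGD) as well.

The full bound is tight for every distribution of margins. In the example above, it shows that the worst-case test error of gradient descent is, up to logarithmic factors and truncation at $1$,
\begin{equation}\label{eq:phases}
\begin{cases}
T^{-\kappa/(\kappa+2)} & T\le m,\\[2pt]
\left(T^{1/(\kappa+2)}/m\right)^{\kappa/(\kappa+1)} & m\le T\le m^{1+2/\kappa},\\[2pt]
m^{-(\kappa-1)/(\kappa+1)} & T\ge m^{1+2/\kappa}.
\end{cases}
\end{equation}
Training past $T\approx m$ therefore has a cost, but the error vanishes at a polynomial rate for every $\kappa>1$. We also settle the critical case. For every fixed distribution whose margin has a bounded density, the expected test error tends to zero as $m,T\to\infty$ at arbitrary relative speeds, even in infinite dimension. No weaker bound on the probability of small margins suffices.

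Our proofs compare the predictor with the one obtained by deleting some training points. The change is at most the sum of the coefficients of those points. Such estimates are classical for kernel machines \cite{zhang}, and underlie the stability analyses of gradient methods in \cite{hardt,lei,sk22}. Those analyses bound the total of all coefficients, which can be of order $1/\gamma^2$. We instead keep the individual margins in Novikoff's perceptron identity \cite{novikoff}, which shows that the points with margin at least $s$ carry a total of only about $1/\gamma s$. To obtain high probability, we adapt the argument for stable compression schemes in \cite{bhmz,hk} to approximate stability. The critical case needs a further argument, which compares the ranks of nearby points. The optimization estimates we use are standard, and follow \cite{soudry,ji,shamir}.

Finally, we note that other works analyze gradient methods without a hard margin. Frei, Cao and Gu \cite{frei} use the same margin distribution, which they call the soft margin function, and Telgarsky \cite{telgarsky} treats general data. Their guarantees compare with a predictor of bounded norm over a limited training horizon. The works \cite{wu,buna} study early stopping in Gaussian models. To our knowledge, none of these gives \eqref{eq:new}, the last two regimes of \eqref{eq:phases}, or the threshold at $\kappa=1$. We have not tried to optimize logarithmic factors.

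Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:flow} proves the positive results for gradient flow, and Section~\ref{sec:gd} transfers them to gradient descent and SGD. Section~\ref{sec:tight} contains the lower bounds. Appendix~\ref{app:poly} derives \eqref{eq:phases}, and Appendix~\ref{app:proofs} contains one deferred proof.

\section{Preliminaries}\label{sec:prelim}

We work in a separable real Hilbert space, which covers both $\mathbb{R}^d$ and kernel methods. The letters $C,c$ denote positive universal constants that may change from line to line, and $[m]=\{1,\ldots,m\}$. Each feature vector is multiplied by its label. An example is thus a single vector $x\sim\Dcal$, and the test error of $w$ is
\[
\err(w):=\Pr_{x\sim\Dcal}(\ip{w}{x}\le0).
\]
The following assumption is in force throughout.

\begin{assumption}\label{as:sep}
There is a unit vector $u$ such that $\norm{x}\le1$ and $\ip{u}{x}>0$ almost surely.
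\end{assumption}

Given an i.i.d.\ sample $x_1,\ldots,x_m$ with $m\ge2$, the empirical risk is $\hat L(w):=\frac1m\sum_i\ell(\ip{w}{x_i})$. Here $\ell$ is the exponential loss $e^{-z}$ or the logistic loss $\log(1+e^{-z})$. Let $g:=-\ell'$. Both losses satisfy $0<g(z)\le\ell(z)\le e^{-z}$, and $\ell(z)\ge e^{-z}/2$ for $z\ge0$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\frac1m\,\big|\{i:\ip{w}{x_i}\le\theta\}\big|\le2e^{\theta}\hat L(w)\qquad\text{for all }\theta\ge0.
\end{equation}

Let $\gamma_i:=\ip{u}{x_i}$ and $\hat\gamma:=\min_i\gamma_i$. Let $\hat w$ be the vector of least norm with $\ip{\hat w}{x_i}\ge1$ for all $i$, so that $\norm{\hat w}\le1/\hat\gamma$. Its optimality conditions state that $\hat w=\sum_i\beta_ix_i$, where $\beta_i\ge0$, and $\beta_i=0$ unless $\ip{\hat w}{x_i}=1$. In particular, $\sum_i\beta_i=\norm{\hat w}^2$.

A \emph{profile} is a function $G(r)=\Pr(R<r)$ of $r>0$, where $R$ is a random variable in $(0,1]$. It is nondecreasing and left-continuous, and equals $1$ for $r>1$. The population and empirical \emph{margin profiles} are
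\[
F(r):=\Pr_{x\sim\Dcal}(\ip{u}{x}<r),\qquad \hat F(r):=\frac1m\big|\{i:\gamma_i<r\}\big|.
\]
For a profile $G$ and $T\ge1$, define
\begin{align*}
\rho_T(G)&:=\max\left\{r\in(0,1]:\ G(r)\le\max\left\{\frac1{r^2T},\frac1{2m}\right\}\right\},\\
\Ecal_T(G)&:=\min\left\{1,\ \frac{1}{\rho_T(G)^2\,T}+\inf_{s\in(0,1]}\left(G(s)+\frac{1}{\rho_T(G)\,s\,m}\right)\right\}.
\end{align*}
Informally, $\rho_T$ is the smallest margin that affects training within $T$ iterations, and $\Ecal_T$ will be the test error.

From the definitions, $\rho_T(G)$ is at least $T^{-1/2}$ and is nonincreasing in $T$. Also, $\Ecal_T(G)$ is at least $1/m$, is monotone in $G$, and satisfies $\Ecal_{T'}(G)\le2\Ecal_T(G)$ for $T/2\le T'\le T$. Write $\hat\rho_T:=\rho_T(\hat F)$. Since the values of $\hat F$ are multiples of $1/m$,
\begin{equation}\label{eq:rho}
\hat\rho_T\ge\hat\gamma\qquad\text{and}\qquad T\hat F(\hat\rho_T)\le\hat\rho_T^{-2}.
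\end{equation}
Moreover,
\begin{equation}\label{eq:nontrivial}
\text{if }\Ecal_T(\hat F)<1\text{ then }\hat\rho_T\ge1/m,\quad\text{and if also }T>m^3\text{ then }\hat\gamma\ge1/m.
\end{equation}
The last claim holds because \eqref{eq:rho} then gives $\hat F(\hat\rho_T)<1/m$, so $\hat F(\hat\rho_T)=0$.

For $I\subseteq[m]$, a superscript $I$ means that every $x_i$ with $i\in I$ has been replaced by the zero vector. The normalization $1/m$ and any randomness of the algorithm are unchanged. Thus a predictor $w^I$ is independent of $(x_i)_{i\in I}$.

\section{Gradient Flow}\label{sec:flow}

We begin with gradient flow, defined by $w_0=0$ and $\dot w_t=-\nabla\hat L(w_t)$, with either loss.

\begin{theorem}\label{thm:flow}
For any $\delta\in(0,1)$, with probability at least $1-\delta$, gradient flow satisfies
\[
\err(w_T)\le C\log^3(m/\delta)\cdot\Ecal_T(\hat F)\qquad\text{for all }T\ge1.
\]
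\end{theorem}

Since $\hat\rho_T\ge\hat\gamma$, the theorem implies \eqref{eq:new}. For moderate $T$ it says more, because $\hat\rho_T$ ignores points that are too rare to have influenced the trajectory.

The proof rests on the following lemma. It shows that a large norm does not make the predictor very sensitive to the points on which $u$ has a good margin.

\begin{lemma}\label{lem:key}
For every $T$, there are $\alpha_1,\ldots,\alpha_m\ge0$ with $w_T=\sum_i\alpha_ix_i$, such that for all $I\subseteq[m]$ and $s>0$,
\[
\norm{w_T-w_T^I}\le\sum_{i\in I}\alpha_i\qquad\text{and}\qquad\sum_{i:\gamma_i\ge s}\alpha_i\le\frac{\norm{w_T}}{s}.
\]
\end{lemma}
\begin{proof}
Let $\alpha_i(t):=\frac1m\int_0^tg(\ip{w_\tau}{x_i})\,d\tau$, so that $w_t=\sum_i\alpha_i(t)x_i$. The difference $d_t:=w_t-w_t^I$ satisfies
\[
\dot d_t=-\big(\nabla\hat L^I(w_t)-\nabla\hat L^I(w_t^I)\big)+\sum_{i\in I}\dot\alpha_i(t)x_i.
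\]
Convexity of $\hat L^I$ gives $\frac12\frac{d}{dt}\norm{d_t}^2\le\norm{d_t}\sum_{i\in I}\dot\alpha_i(t)$, and integrating proves the first inequality. The second follows from $\sum_i\alpha_i\gamma_i=\ip{u}{w_T}\le\norm{w_T}$, where every term of the sum is nonnegative.
\end{proof}

The next lemma turns this insensitivity into a bound on the test error. It applies to the output $v$ of any learning rule. Call $I\subseteq[m]$ \emph{removable} if $\norm{v-v^I}\le\frac14$ and $\ip{v}{x_i}\ge1$ for all $i\in I$.

\begin{lemma}\label{lem:holdout}
Fix $k\in[m]$ and $\epsilon>0$. The probability that at least half of the $k$-subsets of $[m]$ are removable, and yet $\Pr_x(\ip{v}{x}\le\frac14)>\epsilon$, is at most $2e^{-k\epsilon}$.
\end{lemma}
\begin{proof}
For a $k$-subset $I$, let $E_I$ be the event that $\Pr_x(\ip{v^I}{x}\le\frac12)>\epsilon$ while $\ip{v^I}{x_i}>\frac12$ for all $i\in I$. By independence, $\Pr(E_I)\le e^{-k\epsilon}$. On the event in the lemma, $E_I$ holds for every removable $I$, hence for at least half of all $I$. Markov's inequality completes the proof.
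\end{proof}

We also need some facts about the trajectory. Let $\lambda_T:=\log(3T/\delta)$. The parameter $\delta\in(0,1)$ is arbitrary here, and is included so that the same statement can serve for SGD.

\begin{lemma}\label{lem:opt}
For all $1\le T'\le T$:
\begin{enumerate}
\item[(a)] $\norm{w_T}\le C\lambda_T/\hat\rho_T$ and $\hat L(w_T)\le C\lambda_T^2/(\hat\rho_T^2T)$.
\item[(b)] $\norm{w_T-w_{T'}}\le C(\lambda_T/\hat\rho_T)^2\,(T-T')/T'$.
\item[(c)] $\norm{w_T-\hat w\log T}^2\le C\hat\gamma^{-2}\lambda_T\log(m\lambda_T/\hat\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By convexity, $\frac{d}{dt}\norm{w_t-w^*}^2\le2\hat L(w^*)-2\hat L(w_t)$ for any $w^*$. Hence, for $t_0\le t$,
\begin{equation}\label{eq:regret}
\norm{w_t-w^*}^2+\int_{t_0}^t\hat L(w_\tau)\,d\tau\le\norm{w_{t_0}-w^*}^2+2(t-t_0)\hat L(w^*).
\end{equation}
Take $w^*=(\lambda_T/\hat\rho_T)u$. Its loss is at most $1$ on every point, and at most $1/T$ when $\gamma_i\ge\hat\rho_T$. By \eqref{eq:rho}, $T\hat L(w^*)\le2\hat\rho_T^{-2}$. With $t_0=0$ and $t=T$, the right side of \eqref{eq:regret} is therefore at most $5\lambda_T^2/\hat\rho_T^2$. Since $\hat L(w_t)$ is nonincreasing, (a) follows. For (b), use $\norm{\dot w_t}\le\hat L(w_t)\le\hat L(w_{T'})$ for $t\ge T'$, together with (a). Part (c) is a quantitative form of the known convergence in direction, and is proved in Appendix~\ref{app:proofs}.
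\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Write $M:=m/\delta$ and $\Ecal_T:=\Ecal_T(\hat F)$. For a sufficiently large constant $C_1$, set
\[
T_1:=M^{C_1},\qquad T_2:=\lceil\exp(M^{C_1})\rceil,\qquad
\theta_T:=\begin{cases}1&T\le T_1,\\ \frac12\log T&T>T_1.\end{cases}
\]
Then $\lambda_T=\Ocal(\log M)$ for $T\le T_1$, and $\lambda_T\le2\log T$ for $T>T_1$. Let the grid $\Tcal$ consist of $T_2$ and the powers of $1+M^{-4C_1}$ in $[1,T_2]$. It has $M^{\Ocal(1)}$ elements.

Apply Lemma~\ref{lem:holdout} to $v=w_T/\theta_T$, with a union bound over $T\in\Tcal$ and $k\in[m]$. With probability at least $1-\delta$, for every such pair for which at least half of the $k$-subsets are removable,
\begin{equation}\label{eq:union}
\Pr_x\left(\ip{w_T}{x}\le\theta_T/4\right)\le\frac{C\log M}{k}.
\end{equation}
We work on this event.

\emph{Times on the grid.} We claim that for $T\in\Tcal$,
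\begin{equation}\label{eq:grid}
\Pr_x\left(\ip{w_T}{x}\le\theta_T/4\right)\le C\log^3(M)\,\Ecal_T.
\end{equation}
We may assume $\Ecal_T<1$. Choose $s$ attaining the infimum in $\Ecal_T$ up to a factor of $2$. Call an index $i$ \emph{exceptional} if $\gamma_i<s$ or $\ip{w_T}{x_i}\le\theta_T$.

If $T\le T_1$, then \eqref{eq:markov} and Lemma~\ref{lem:opt}(a) show that the second condition holds for at most a fraction $C\log^2(M)/(\hat\rho_T^2T)$ of the indices. If $T>T_1$, then by \eqref{eq:nontrivial} this fraction is at most $Cm^2\log^2(T)/\sqrt T<1/m$, so it is zero. In both cases, the fraction of exceptional indices is $\Ocal(\log^2(M)\Ecal_T)$. By Lemma~\ref{lem:key},
\[
\frac1m\sum_{i\text{ not exceptional}}\frac{\alpha_i}{\theta_T}\le\frac{\norm{w_T}}{\theta_Tsm}\le\frac{C\log M}{\hat\rho_Tsm}=\Ocal(\log(M)\Ecal_T).
\]
A set $I$ is removable if it has no exceptional index and $\sum_{i\in I}\alpha_i\le\theta_T/4$. By a union bound and Markov's inequality, a uniformly random $k$-subset fails to be removable with probability at most $k\pi$. Here $\pi:=C_2\log^2(M)\Ecal_T\ge1/m$, for a large constant $C_2$. If $\pi>\frac12$, then \eqref{eq:grid} is trivial. Otherwise it follows from \eqref{eq:union} with $k=\lfloor1/(2\pi)\rfloor$.

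\emph{Other times.} Consider any $T$ with $\Ecal_T<1$. If $T\le T_2$, let $T'$ be the largest grid point not exceeding $T$. By Lemma~\ref{lem:opt}(b) and \eqref{eq:nontrivial},
\[
\norm{w_T-w_{T'}}\le CM^{2C_1}m^2M^{-4C_1}\le\tfrac14\le\theta_{T'}/4.
\]
If $T>T_2$, let $T':=T_2$. Now $\hat\gamma\ge1/m$ by \eqref{eq:nontrivial}, so Lemma~\ref{lem:opt}(c) gives, for all $t\ge T_2$,
\[
\norm{w_t/\theta_t-2\hat w}^2\le\frac{Cm^2\log(m\log t)}{\log t}\le\frac1{64}.
\]
Hence $\norm{w_T/\theta_T-w_{T'}/\theta_{T'}}\le\frac14$.

In both cases, $\ip{w_T}{x}\le0$ implies $\ip{w_{T'}}{x}\le\theta_{T'}/4$. In both cases also $\Ecal_{T'}\le2\Ecal_T$. For the second case, this uses $\hat\rho_{T_2}\ge\hat\rho_T$ and $1/(\hat\rho_{T_2}^2T_2)\le1/m\le\Ecal_T$. The theorem now follows from \eqref{eq:grid} at $T'$.
\end{proof}

When $F(r)$ is of order $r$, the smallest margin is about $1/m$, and Theorem~\ref{thm:flow} becomes vacuous for large $T$. Nevertheless, the test error still vanishes for each fixed distribution.

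\begin{theorem}\label{thm:consistent}
Suppose that for some $K<\infty$, we have $F(r)\le Kr$ for all $r>0$. Then gradient flow satisfies $\E[\err(w_T)]\to0$ as $\min\{m,T\}\to\infty$.
\end{theorem}

Here $T$ may be any function of $m$ that tends to infinity. Unlike in Theorem~\ref{thm:flow}, it may not depend on the sample. As an example, take a continuous kernel and inputs with a bounded, compactly supported density on $\mathbb{R}^d$. The hypothesis holds if the label is the sign of a $C^1$ function in the kernel's Hilbert space whose gradient is nonzero on its zero set.

In this regime, deleting one point can move the predictor by more than a typical unnormalized margin. The proof uses the fact that such a change shifts the margins of nearby points by almost the same amount, and so nearly preserves their order.

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
Fix $\eta,s,\epsilon\in(0,1)$ and an integer $k\ge1$, and use Lemma~\ref{lem:opt} with any fixed $\delta$. All limits are as $\min\{m,T\}\to\infty$. Let $\theta:=\frac1{10}\log T$. In this proof, call $i$ \emph{exceptional} if $\ip{w_T}{x_i}\le\theta$ or $\alpha_i>\theta/(k\epsilon)$. Let $\pi$ be the fraction of exceptional indices.

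\emph{Few indices are exceptional.} By Markov's inequality, $\hat F(T^{-2/5})\le T^{-1/5}$ with probability at least $1-KT^{-1/5}$. In that case $\hat\rho_T\ge T^{-2/5}$. By \eqref{eq:markov} and Lemma~\ref{lem:opt}(a), the fraction of indices with $\ip{w_T}{x_i}\le\theta$ is then at most $C\lambda_T^2T^{-1/10}$, which tends to zero.

By Lemma~\ref{lem:key}, for large $T$ the fraction with $\alpha_i>\theta/(k\epsilon)$ is at most
\[
\hat F(s)+\frac{k\epsilon\norm{w_T}}{\theta sm}\le\hat F(s)+\frac{Ck\epsilon}{\hat\gamma sm}.
\]
Since $\E[\hat F(s)]\le Ks$ and $\Pr(\hat\gamma<s/m)\le mF(s/m)\le Ks$, we obtain
\begin{equation}\label{eq:pi}
\limsup\E[\pi]\le2Ks+Ck\epsilon/s^2.
\end{equation}

\emph{Comparing ranks within a cell.} By separability of the space, we can partition the unit ball into countably many Borel cells of diameter at most $\epsilon$. Discard those of probability zero. For a cell $S$, let $\Dcal_S$ be the conditional distribution, and let $\err_S$ be the error of $w_T$ under $\Dcal_S$. Let $n_S$ be the number of sample points in $S$, and $\pi_S$ the fraction of them that are exceptional.

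Condition on the cell of each sample point. Fix $S$ with $n_S\ge k$, and draw a uniformly random $k$-subset $I$ of its indices. Suppose that $\err_S>\eta$ and that $I$ has no exceptional index. Then $\norm{w_T-w_T^I}\le\theta/\epsilon$. So for every $i\in I$ and every $x\in S$ with $\ip{w_T}{x}\le0$,
\[
\ip{w_T^I}{x_i-x}\ge\ip{w_T}{x_i-x}-\theta>0.
\]
It follows that all $x_i$ with $i\in I$ lie in
\[
U:=\Big\{x'\in S:\ \Pr_{x\sim\Dcal_S}\big(\ip{w_T^I}{x}<\ip{w_T^I}{x'}\big)>\eta\Big\}.
\]
The points of $U$ lie strictly above an $\eta$-quantile of $\ip{w_T^I}{x}$, so $\Dcal_S(U)\le1-\eta$. Given $I$, the points $(x_i)_{i\in I}$ are i.i.d.\ from $\Dcal_S$ and independent of $U$. Thus, still conditioning on the cells,
\[
\Pr(\err_S>\eta)\le(1-\eta)^k+k\,\E[\pi_S].
\]
Multiply by $n_S/m$, sum over the cells and remove the conditioning. This gives
\[
\E\Big[\sum_S\frac{n_S}{m}\err_S\Big]\le\eta+(1-\eta)^k+k\,\E[\pi]+\sum_S\min\{\Dcal(S),k/m\},
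\]
where the last sum accounts for the cells with $n_S<k$. That sum tends to zero by dominated convergence, and so does $\E\sum_S|n_S/m-\Dcal(S)|\le\sum_S\min\{2\Dcal(S),m^{-1/2}\}$. Since $\err(w_T)=\sum_S\Dcal(S)\err_S$, \eqref{eq:pi} yields
\[
\limsup\E[\err(w_T)]\le\eta+(1-\eta)^k+2kKs+Ck^2\epsilon/s^2.
\]
Now let $\epsilon\to0$, then $s\to0$, then $k\to\infty$, and finally $\eta\to0$.
\end{proof}

\section{Gradient Descent and Stochastic Gradient Descent}\label{sec:gd}

Both theorems used the algorithm only through Lemmas~\ref{lem:key} and~\ref{lem:opt}. We now verify these lemmas in discrete time, for the logistic loss and step size $1$, as in \cite{shamir}. The two methods start at $w_0=0$ and take the form
\[
w_{t+1}=w_t-\nabla L_t(w_t),\qquad L_t(w):=\sum_ip_{t,i}\,\ell(\ip{w}{x_i}),
\]
where $p_t$ is a probability vector that does not depend on the sample.

\begin{lemma}\label{lem:discrete}
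For any such method, Lemma~\ref{lem:key} holds both for $w_T$ and for the average $v_T:=\frac1T\sum_{t<T}w_t$. Moreover, for any $w^*$ and $t_0\le t$,
\begin{equation}\label{eq:regretd}
\norm{w_t-w^*}^2+\sum_{\tau=t_0}^{t-1}L_\tau(w_\tau)\le\norm{w_{t_0}-w^*}^2+2\sum_{\tau=t_0}^{t-1}L_\tau(w^*).
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha_i:=\sum_{t<T}p_{t,i}\,g(\ip{w_t}{x_i})$. Since $L_t^I$ is convex with $\frac14$-Lipschitz gradient, the map $\Phi_t(w):=w-\nabla L_t^I(w)$ is nonexpansive. We have
\[
w_{t+1}^I=\Phi_t(w_t^I),\qquad w_{t+1}=\Phi_t(w_t)+\sum_{i\in I}p_{t,i}\,g(\ip{w_t}{x_i})x_i,
\]
so the first inequality of Lemma~\ref{lem:key} follows by induction. For $v_T$, average the coefficients and use the triangle inequality. The second inequality uses only the expansion with nonnegative coefficients.

For the logistic loss $g\le\min\{1,\ell\}$, so $\norm{\nabla L_t(w)}^2\le L_t(w)$. Expanding the square and using convexity gives $\norm{w_{t+1}-w^*}^2\le\norm{w_t-w^*}^2-L_t(w_t)+2L_t(w^*)$. Summing proves \eqref{eq:regretd}.
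\end{proof}

\subsection{Gradient Descent}

Gradient descent is the case $p_{t,i}=1/m$, in which $L_t=\hat L$.

\begin{theorem}\label{thm:gd}
Theorems~\ref{thm:flow} and~\ref{thm:consistent} hold for the iterates $w_T$ of gradient descent, with $T$ ranging over the positive integers.
\end{theorem}
\begin{proof}
By smoothness, $\hat L(w_t)$ is nonincreasing. Also $\norm{w_{t+1}-w_t}\le\hat L(w_t)$. The proof of Lemma~\ref{lem:opt} therefore applies, with \eqref{eq:regretd} in place of \eqref{eq:regret}. In the proof of Theorem~\ref{thm:flow}, round the grid points up to integers. The grid point $T'$ chosen for an integer $T\le T_2$ still satisfies $T-T'\le M^{-4C_1}T'$. Nothing else changes in either proof.
\end{proof}

\subsection{Stochastic Gradient Descent}

For SGD, $p_t$ is concentrated on an index $i_t$, drawn uniformly and independently at each step. As in \cite{shamir}, the output is the average $v_T$.

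\begin{theorem}\label{thm:sgd}
Theorems~\ref{thm:flow} and~\ref{thm:consistent} hold for the output $v_T$ of SGD, with probabilities and expectations taken over both the sample and the indices.
\end{theorem}
\begin{proof}
We show that given the sample, Lemma~\ref{lem:opt} holds for $v_T$, for all integer times, with probability at least $1-\delta$. This suffices. In Theorem~\ref{thm:flow}, we use the integer grid and replace $\delta$ by $\delta/2$. In Theorem~\ref{thm:consistent}, an arbitrarily small $\delta$ is added to \eqref{eq:pi}.

Fix $T$, and write $\lambda=\lambda_T$, $\rho=\hat\rho_T$ and $w^*=(\lambda/\rho)u$. Let $Z$ count the times $t<T$ with $\gamma_{i_t}<\rho$. By \eqref{eq:rho}, it is binomial with mean at most $\rho^{-2}$, so $\E[e^Z]\le\exp(2\rho^{-2})$. Hence $Z\le2\rho^{-2}+2\lambda$, except with probability $e^{-2\lambda}$. On this event $\sum_{t<T}L_t(w^*)\le Z+1\le5\lambda^2/\rho^2$, and \eqref{eq:regretd} gives
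\[
\max_{t\le T}\norm{w_t}\le5\lambda/\rho,\qquad\sum_{t<T}L_t(w_t)\le11\lambda^2/\rho^2.
\]
In particular, these iterates have loss at most $B:=6\lambda/\rho$ on every training point.

Let $X_t:=\min\{1,L_t(w_t)/B\}$, and let $\E_t$ denote expectation given the indices before time $t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E\exp\big(\sum_{t<T}(\frac12\E_tX_t-X_t)\big)\le1$. Thus $\sum_{t<T}\E_tX_t\le2\sum_{t<T}X_t+4\lambda$, except with probability $e^{-2\lambda}$. When both events hold, $\E_tX_t=\hat L(w_t)/B$ for all $t<T$. By convexity,
\[
T\hat L(v_T)\le\sum_{t<T}\hat L(w_t)\le22\lambda^2/\rho^2+4B\lambda\le46\lambda^2/\rho^2.
\]
The total failure probability is at most $\sum_T2e^{-2\lambda_T}\le\delta$. This proves part (a). Part (b) follows from $\norm{v_T-v_{T'}}\le2\frac{T-T'}{T}\max_{t<T}\norm{w_t}$. Part (c) is derived from (a) in Appendix~\ref{app:proofs}.
\end{proof}

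\section{Tightness}\label{sec:tight}

We now show that $\Ecal_T$ describes the worst-case test error for every profile and every time, up to logarithmic factors and a constant rescaling of the margins. We prove this for gradient descent with the logistic loss.

\begin{theorem}\label{thm:lower}
For every profile $G$ and all integers $m\ge2$ and $T\ge1$, there is a finitely supported distribution satisfying Assumption~\ref{as:sep}, with $F(r)\le G(14r)$ for all $r$, such that gradient descent has
\[
\err(w_T)\ge\frac{c}{\log m}\,\Ecal_T(G)
\]
with probability at least $1/40$.
\end{theorem}

There is one construction for each of the two terms of $\Ecal_T$. The first adapts the majority and minority example of \cite{shamir}. In the second, a few points of small margin push the predictor against a larger group of points. Each member of that group has a private coordinate, and gradient descent ends up fitting the group through these coordinates.

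\begin{proof}
Let $\rho:=\rho_T(G)$, and define
\[
\bar\rho:=\max\{\rho,1/m\},\qquad s:=\max\Big\{r\in(0,1]:G(r)\le\frac1{\bar\rho rm}\Big\},\qquad Q:=\min\Big\{1,\frac1{\bar\rho sm}\Big\}.
\]
By maximality of $\rho$ and $s$, and since $G(r)=1$ for $r>1$,
\begin{equation}\label{eq:mass}
G(2\rho)\ge\max\Big\{\frac1{4\rho^2T},\frac1{2m}\Big\},\qquad G(2s)\ge\frac Q2.
\end{equation}
Also $\Ecal_T(G)\le1/(\rho^2T)+2Q$, because $Q=1$ whenever $\bar\rho\ne\rho$. It thus suffices to attain each of these two terms separately. Below, $e_1,e_2,e_3,f_1,f_2,\ldots$ are orthonormal.

\emph{The first term.} Let $p:=1/(8\rho^2T)$. Give the points $h_+=\frac12e_1+\frac\rho4e_2$ and $h_-=-\frac12e_1+\frac\rho4e_2$ probabilities $19p/20$ and $p/20$, and put the remaining mass on $e_3$. Under $u=(e_2+e_3)/\sqrt2$, the points $h_\pm$ have margin at least $\rho/7$, so $F(r)\le G(14r)$ by \eqref{eq:mass}.

Let $\hat p_\pm$ be the sample frequencies. Apply Markov's inequality to their sum, and then to $\hat p_-$ given the sum. With probability at least $\frac12$, we get $\hat p_++\hat p_-\le4p$ and $\hat p_+\ge4\hat p_-$. In that case, for $t\le T$,
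\[
\ip{w_t}{h_++h_-}\le2(\rho/4)^2\cdot4pT\le1.
\]
Let $z_t:=\ip{w_t}{h_-}$. Since $\norm{h_-}^2\le\frac5{16}$ and $\ip{h_+}{h_-}\le-\frac3{16}$, we obtain $z_{t+1}\le\psi(z_t)$, where
\[
\psi(z):=z+\tfrac5{16}\hat p_-\,g(z)-\tfrac3{16}\hat p_+\,g(1-z).
\]
The function $\psi$ is increasing because $|g'|\le\frac14$. Also $\psi(0)\le0$, because $g(0)=\frac12$ and $g(1)\ge\frac14$. By induction $z_T\le0$, and so $\err(w_T)\ge p/20$.

\emph{The second term.} For a small constant $c_0$, let
\[
p:=\max\Big\{\frac1{8\rho^2T},\frac1{4m}\Big\},\qquad q:=\frac{c_0Q}{\log m},\qquad h:=\bar\rho e_1,\qquad b:=\frac s4(2e_2-e_1).
\]
With probability $p$, the example is $h$. With probability $q$, it is a \emph{group point} $b+f_j/2$, where $j$ is uniform in $[50m^2]$. Otherwise it is $e_3$. Under $u=(e_1+e_2+e_3)/\sqrt3$, the point $h$ has margin at least $\rho/7$, and the group points have margin at least $s/7$. By \eqref{eq:mass}, $p\le G(2\rho)/2$ and $q\le G(2s)/2$, so again $F(r)\le G(14r)$.

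Since $mp\ge\frac14$, the Paley--Zygmund inequality shows that $h$ has sample frequency at least $p/2$ with probability at least $1/20$. The number $n$ of group points in the sample exceeds $100qm$ with probability at most $1/100$. Two of them coincide with probability at most $1/100$. So with probability at least $1/40$, the frequency of $h$ is at least $p/2$, we have $n\le100qm$, and the sampled group points are distinct. Assume this from now on.

By symmetry, the sampled group points share a coefficient $\alpha(t)$ and a margin $z_t=\ip{w_t}{b}+\alpha(t)/4$. All other examples have nonpositive inner product with them, so $z_{t+1}\le z_t+g(z_t)$. This gives $e^{z_{t+1}}\le e^{z_t}(1+2g(z_t))\le e^{z_t}+2$, and hence $z_T\le\log(3T)$. Let $A>0$ be the total coefficient of the copies of $h$ at time $T$. Then
\[
\ip{w_T}{b}=-\frac{\bar\rho s}4A+\frac{5s^2}{16}\,n\,\alpha(T).
\]
Suppose for contradiction that $\ip{w_T}{b}\ge0$. Then $n\ge1$ and $\alpha(T)\le4\log(3T)$, so
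\begin{equation}\label{eq:aupper}
a:=\bar\rho^2A\le5\bar\rho sn\log(3T)\le500c_0\,\frac{\log(3T)}{\log m}.
\end{equation}
On the other hand, $\ip{w_t}{h}\le a$ for all $t\le T$. Therefore $a\ge\bar\rho^2(p/2)Tg(a)\ge\bar\rho^2pTe^{-a}/4$. Since $e^{2a}-1\ge ae^a$,
\[
a\ge\frac12\log\Big(1+\frac{\bar\rho^2pT}4\Big)\ge\frac12\log\Big(1+\max\Big\{\frac1{32},\frac T{16m^3}\Big\}\Big)\ge c\,\frac{\log(3T)}{\log m}.
\]
The last step follows by considering $T\le m^{12}$ and $T>m^{12}$ separately. For small enough $c_0$, this contradicts \eqref{eq:aupper}. Hence $\ip{w_T}{b}<0$, and every group point outside the sample is misclassified. These points have probability at least $q/2$.
\end{proof}

The distribution in Theorem~\ref{thm:lower} depends on $m$, so there is no conflict with Theorem~\ref{thm:consistent}. Our last result uses a single distribution, and shows that the hypothesis $F(r)=\Ocal(r)$ cannot be relaxed.

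\begin{theorem}\label{thm:inconsistent}
Let $G$ be a profile with $\sup_rG(r)/r=\infty$. There is a distribution satisfying Assumption~\ref{as:sep}, with $F(r)\le G(14r)$ for all $r$, such that
\[
\limsup_{m\to\infty}\ \liminf_{T\to\infty}\ \E[\err(w_T)]\ge0.9
\]
for gradient flow and gradient descent. The same holds for the output $v_T$ of SGD.
\end{theorem}
\begin{proof}
We use the second construction at infinitely many scales. Let $N_1=N_2=1$, and let the integers $N_3,N_4,\ldots$ be chosen below. Take orthonormal vectors $e_1,e_2$ and $f_\sigma$, where $\sigma$ ranges over the nonempty finite strings of positive integers. Let $b:=(2e_2-e_1)/4$. With probability $0.1$, the example is $Re_1$, where $\Pr(R<r)=G(r)$. Otherwise it is the group point
\[
b+\sum_{l\ge1}2^{-l}f_{(j_1,\ldots,j_l)},
\]
with the $j_l$ independent and uniform in $[N_l]$. Its squared norm is $\frac5{16}+\frac13<1$. Under $u=(e_1+e_2)/\sqrt2$, the margins are $R/\sqrt2$ and $1/(4\sqrt2)$, so $F(r)\le G(14r)$.

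\emph{Choice of the scales.} Let $k\ge3$, and suppose that $N_1,\ldots,N_{k-1}$ are fixed. The \emph{type} of a group point is $\sigma=(j_1,\ldots,j_{k-1})$. There are $N:=N_1\cdots N_{k-1}$ types. Let
\[
\xi_\sigma:=\sum_{l<k}2^{-l}f_{(j_1,\ldots,j_l)},\qquad\tau:=\sum_{l\ge k}4^{-l}.
\]
The Gram matrix $\Gamma$ of the $\xi_\sigma$ is positive definite, since $f_\sigma$ appears only in $\xi_\sigma$. Its row sums are equal by symmetry. So the uniform vector is the unique minimizer of $a^\top\Gamma a$ over the probability simplex. By compactness, there is $n_0\ge1$ with the following property: for every diagonal $\Delta$ with entries in $[0,1/n_0]$, the minimizer of $a^\top(\Gamma+\Delta)a$ over the simplex has all entries at least $1/(2N)$.

Take a sequence $r\to0$ along which $G(r)/r\to\infty$, and let $m=\lceil(rG(r))^{-1/2}\rceil$. Then $mG(r)\to\infty$ and $mr\to0$. We can therefore fix $r$ and $m=m_k\ge k$ with $mr\le\tau/20$, such that with probability at least $1-1/k$:
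\begin{itemize}
\item the sample contains a point $Re_1$ with $R<r$, and
\item for every type $\sigma$, the number $n_\sigma$ of sample points of that type lies in $[n_0,2m/N]$.
\end{itemize}
Now set $N_k:=km^2$. With probability at least $1-2/k$, both properties hold and the sampled group points also have distinct values of $j_k$. This probability does not depend on the later $N_l$. We work on this event.

\emph{The max-margin predictor.} Write $\hat w=\sum_i\beta_ix_i$ as in Section~\ref{sec:prelim}. Let $a_\sigma$ be the total coefficient of type $\sigma$, and let $A:=\sum_\sigma a_\sigma$. We have $\ip{\hat w}{e_1}\ge1/r$ and $\ip{\hat w}{e_2}=A/2$. The margin of a sampled group point is thus at most $(A-1/r)/4+A/3$. Since this margin is positive, $A\ge1/(3r)$.

For a sampled point $x_i$ of type $\sigma$, the margin equals $\mu_\sigma+\tau\beta_i$, where
\[
\mu_\sigma:=\ip{\hat w}{b+\xi_\sigma}=\ip{\hat w}{b}+(\Gamma a)_\sigma.
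\]
The optimality conditions for $\hat w$ force $\beta_i=\max\{0,1-\mu_\sigma\}/\tau$. This depends only on $\sigma$, so $\beta_i=a_\sigma/n_\sigma$. With $\Delta:=\mathrm{diag}(\tau/n_\sigma)$, it follows that
\[
((\Gamma+\Delta)a)_\sigma\ge1-\ip{\hat w}{b}\quad\text{for all }\sigma,\text{ with equality if }a_\sigma>0.
\]
These conditions say that $a/A$ minimizes the quadratic form of $\Gamma+\Delta$ over the simplex. Hence $a_\sigma\ge A/(2N)$, and
\[
\beta_i\ge\frac A{4m}\ge\frac1{12mr}>\frac1\tau.
\]
Thus $\mu_\sigma=1-\tau\beta_i<0$ for every type $\sigma$.

A new group point of type $\sigma$, whose value of $j_k$ does not occur in the sample, has margin exactly $\mu_\sigma$. Therefore $\Pr_x(\ip{\hat w}{x}<0)\ge0.9(1-1/k)$. By Lemma~\ref{lem:opt}(c), $w_T/\log T\to\hat w$. For SGD, $v_T/\log T\to\hat w$ almost surely, since $\delta$ is arbitrary. Fatou's lemma gives $\liminf_T\E[\err]\ge0.9(1-1/k)(1-2/k)$ at sample size $m_k$. Letting $k\to\infty$ completes the proof.
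\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bhmz} O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem{buna} A.~Buna, S.~X.~Liu and P.~Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.

\bibitem{daniels} H.~E.~Daniels. The statistical theory of the strength of bundles of threads, I. \emph{Proceedings of the Royal Society A}, 183, 1945.

\bibitem{frei} S.~Frei, Y.~Cao and Q.~Gu. Agnostic learning of halfspaces with gradient descent via soft margins. In \emph{ICML}, 2021.

\bibitem{hk} S.~Hanneke and A.~Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In \emph{ALT}, 2021.

\bibitem{hardt} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. In \emph{ICML}, 2016.

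\bibitem{ji} Z.~Ji and M.~Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

\bibitem{lei} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.

\bibitem{nacson} M.~S.~Nacson, N.~Srebro and D.~Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. In \emph{AISTATS}, 2019.

\bibitem{novikoff} A.~B.~J.~Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{sk22} M.~Schliserman and T.~Koren. Stability vs implicit bias of gradient methods on separable data and beyond. In \emph{COLT}, 2022.

\bibitem{sk23} M.~Schliserman and T.~Koren. Tight risk bounds for gradient descent on separable data. In \emph{NeurIPS}, 2023.

\bibitem{sk25} M.~Schliserman and T.~Koren. Multiclass loss geometry matters for generalization of gradient descent in separable classification. arXiv:2505.22359, 2025.

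\bibitem{shamir} O.~Shamir. Gradient methods never overfit on separable data. \emph{JMLR}, 22(85):1--20, 2021.

\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19(70):1--57, 2018.

\bibitem{telgarsky} M.~Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. In \emph{COLT}, 2022.

\bibitem{wu} J.~Wu, P.~L.~Bartlett, M.~Telgarsky and B.~Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. In \emph{ICML}, 2025.

\bibitem{zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15(6), 2003.

\end{thebibliography}

\appendix

\section{Polynomial Margin Profiles}\label{app:poly}

Here we state \eqref{eq:phases} precisely. Fix $\kappa>0$, and let
\[
\varepsilon_\kappa(m,T):=\min\left\{1,\ T^{-\kappa/(\kappa+2)}+\left(\frac{\min\{T^{1/(\kappa+2)},m^{1/\kappa}\}}{m}\right)^{\kappa/(\kappa+1)}\right\}.
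\]

\begin{theorem}
If $F(r)\le Kr^\kappa$ for all $r$, then for each of the three methods, with probability at least $1-\delta$, the test error is at most $C_{\kappa,K,\delta}\log^3(m)\,\varepsilon_\kappa(m,T)$ for all $T\ge1$. Conversely, for all $m$ and $T$ there is a distribution with $F(r)\le(14r)^\kappa$ on which gradient descent has test error at least $c_\kappa\,\varepsilon_\kappa(m,T)/\log m$, with probability at least $1/40$.
\end{theorem}
\begin{proof}
Let $G(r)=\min\{1,K'r^\kappa\}$ with $K'\ge1$, and let $\asymp$ denote equality up to factors depending on $\kappa$ and $K'$. Then $\rho:=\rho_T(G)\asymp\max\{T^{-1/(\kappa+2)},m^{-1/\kappa}\}$.

For $T\le m^{1+2/\kappa}$, we have $1/(\rho^2T)\asymp T^{-\kappa/(\kappa+2)}$. For larger $T$, both quantities are $\Ocal(1/m)$ and are dominated by the other term. If $\rho m<1$, then $\Ecal_T(G)=1$. Otherwise, the infimum in $\Ecal_T(G)$ is attained up to constants at $s=(\rho m)^{-1/(\kappa+1)}$, with value $\asymp(\rho m)^{-\kappa/(\kappa+1)}$. In all cases, $\Ecal_T(G)\asymp\varepsilon_\kappa(m,T)$.

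The lower bound is now Theorem~\ref{thm:lower} with $K'=1$. For the upper bound we use Daniels' theorem \cite{daniels}: the empirical distribution function $U_m$ of $m$ independent uniform variables on $[0,1]$ satisfies $\Pr(\sup_{0<t\le1}U_m(t)/t\ge a)=1/a$ for $a\ge1$. By the quantile transform, $\hat F\le2F/\delta$ everywhere with probability at least $1-\delta/2$. Apply Theorem~\ref{thm:flow}, \ref{thm:gd} or~\ref{thm:sgd} with $\delta/2$, and use the monotonicity of $\Ecal_T$ with $K'=\max\{1,2K/\delta\}$.
\end{proof}

\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:opt}(c)}

We treat the three methods together, assuming part (a). In this proof, $v_t$ denotes the output at time $t$, which is $w_t$ for gradient flow and gradient descent. Fix $T$, and let $D:=\log(C'm\lambda_T^2/\hat\gamma^2)$ for a large constant $C'$. We first show that
\begin{equation}\label{eq:align}
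\ip{w_t}{\hat w}\ge\norm{\hat w}^2(\log t-D)\qquad\text{for }1\le t\le T.
\end{equation}
The left side is nonnegative and nondecreasing in $t$, since $\ip{\hat w}{x_i}\ge1$ for all $i$. So we may assume that $\theta:=\log t-D\ge0$. By part (a) and \eqref{eq:rho}, $2e^\theta\hat L(v_t)<1/m$. Thus \eqref{eq:markov} gives $\ip{v_t}{x_i}>\theta$ for all $i$, and
\[
\ip{w_t}{\hat w}\ge\ip{v_t}{\hat w}=\sum_i\beta_i\ip{v_t}{x_i}\ge\theta\norm{\hat w}^2,
\]
which is \eqref{eq:align}.

Let $d_t:=\norm{w_t-\hat w\log t}^2$, and take $1\le t_0\le t\le\min\{2t_0,T\}$. The vector $w^*=\hat w\log t_0$ has loss at most $1/t_0$ on every training point. By \eqref{eq:regret} or \eqref{eq:regretd}, followed by \eqref{eq:align},
\[
d_{t_0}+2\ge\norm{w_t-w^*}^2\ge d_t+2\log(t/t_0)\,\ip{w_t-\hat w\log t}{\hat w}\ge d_t-2D\norm{\hat w}^2.
\]
We have $d_1\le1$ and $\norm{\hat w}\le1/\hat\gamma$. Applying this inequality over successive doublings gives $d_t\le C\lambda_TD/\hat\gamma^2$ for all $t\in[1,T]$. Since $D\le C\log(m\lambda_T/\hat\gamma)$, this proves (c) for $w_T$.

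For the average of the SGD iterates, recall that $w_0=0$. The triangle inequality gives
\[
\norm{v_T-\hat w\log T}\le\max_{1\le t\le T}\sqrt{d_t}+\norm{\hat w}\Big(\log T-\frac1T\log\big((T-1)!\big)\Big).
\]
The last factor is at most $2$, because $T!\ge(T/e)^T$. This proves (c) for $v_T$. \qed

\end{document}
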